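# A Square-Root Law for Vaccine Effects under Partial Interference When the Random Intercept Is a Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse probability weighted (IPW) and doubly robust (DR) estimators for partial interference typically model treatment by logistic regression with a random intercept for each group. Their validity requires that this intercept not confound the outcomes. In this paper that requirement is dropped, for placebo-controlled trials in which individuals choose whether to participate. Interference within groups is unrestricted. The largest possible length of the identified set for the direct, indirect, total and overall effects is found exactly, as is its limit for large groups. If placebo recipients are pooled with non-participants, as is usual, the worst-case bounds become trivial. If they are kept separate, the mean outcome at vaccine coverage $\alpha$ can be recovered from groups in which the average square root of the participation probability exceeds $\alpha$. For a normal intercept, this threshold is sharp. Thus groups with 40% participation are informative about coverage up to 63%. When all groups clear the threshold, the identified set shrinks exponentially, and the exact rate is given. A new DR estimator is proposed whose worst-case confounding bias is, for large groups, the smallest among estimators that are consistent in the absence of such confounding.

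## 1 Introduction

In studies of infectious disease, vaccinating one person can change the risk of another. Such interference is often assumed to be confined to known groups, in which case direct, indirect, total and overall effects can be defined as functions of vaccine coverage (Hudgens and Halloran 2008). For observational data, Tchetgen Tchetgen and VanderWeele (2012) developed IPW estimators of these effects, and Liu et al. (2018) developed DR estimators. Efficient estimation was studied by Park and Kang (2022) and Lee, Zeng and Hudgens (2025). All of these methods assume there is no unmeasured confounding.

Two features of the analysis in Liu et al. (2018) motivate this paper. First, their propensity model contains a random intercept, which represents unmeasured differences between groups. Differences that affect the uptake of a vaccine, such as sanitation or access to care, may also affect the risk of disease. Double robustness gives no protection against this. Second, their data come from a cholera vaccine trial in which participation was voluntary and participants were randomized to vaccine or placebo. Placebo recipients and non-participants are both coded as untreated. It is natural to ask how much of the effect curves could be recovered, with the random intercept as a confounder, by distinguishing the two.

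The answer is more than one would expect. Only participants can be vaccinated, which suggests that groups with participation probability $p$ can inform only about coverage $\alpha\le p$. It is shown below that the correct boundary is $\alpha=p^{1/2}$. When participation depends on covariates, $p^{1/2}$ is replaced by its average over individuals.

Several lines of earlier work are related. Ali et al. (2005) used the risk among placebo recipients as evidence of herd protection. Imai, Jiang and Malani (2021) and DiTraglia et al. (2023) studied spillover effects with noncompliance, using randomized coverage and restrictions on the form of interference. Neither is available here, although selection is assumed to be confounded only at the group level. Without interference, a confounding intercept can be removed by conditioning on its sufficient statistic (Skinner and D'Arrigo 2011; Arkhangelsky and Imbens 2024). In the present setting that device reaches only $\alpha=p$.

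Closest in method are Davezies, D'Haultfœuille and Laage (2021) and Beyhum et al. (2026), who use polynomial approximation to bound or estimate average effects in fixed effects logit models. Under interference the polynomials of low degree are unavailable, and this produces the threshold. The relevant mathematics is the theory of incomplete polynomials (Lorentz 1977), which does not appear to have been connected with causal identification before.

The paper is organized as follows. Section 2 gives the model and estimands. Section 3 reduces identification to an approximation problem, which is solved for large groups in Section 4. A DR estimator is proposed in Section 5. Section 6 gives a numerical illustration, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Notation, Assumptions and Estimands

Suppose $k$ independent and identically distributed (iid) groups of size $N$ are observed. The group index is suppressed where possible. Individual $j$ has covariates $X_j$, participation indicator $B_j$, randomized assignment $Z_j$, treatment $A_j=B_jZ_j$ and outcome $Y_j\in[0,1]$. The observed data for a group are $O=(X,B,A,Y)$. For a binary vector $a$, let $|a|=\sum_ja_j$. Potential outcomes $Y_j(a)\in[0,1]$ may depend on all of $a$, and $Y=Y(A)$.

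The $X_j$ are iid. The $Z_j$ are iid Bernoulli$(\rho)$ with $0<\rho<1$, independent of all pre-treatment variables. Given $X$ and an unobserved intercept $b$, the $B_j$ are independent with
$$
\Pr(B_j=1\mid X,b)=p(X_j,b)=\operatorname{expit}\{\eta(X_j)+b\},\tag{1}
$$
where $\eta$ is bounded. The intercept is independent of $X$. Its distribution $G$ has a density that is continuous and positive on $(b_0,b_1)$ and zero elsewhere, where $-\infty\le b_0<b_1\le\infty$. With $G$ normal and $\rho=2/3$, this is the type of propensity model used for the cholera trial by Perez-Heydrich et al. (2014).

Assume, for every $a$,
$$
Y(a)\perp\!\!\!\perp(B,Z)\mid X,b .\tag{2}
$$
The means $m_j(a,X,b)=E\{Y_j(a)\mid X,b\}$ are unrestricted. Assumption (2) replaces the usual exchangeability assumption
$$
Y(a)\perp\!\!\!\perp(B,Z)\mid X.\tag{3}
$$

For $0<\alpha<1$, let $\pi(a;\alpha)=\prod_j\alpha^{a_j}(1-\alpha)^{1-a_j}$, and let $\pi(a_{-j};\alpha)$ omit the $j$th factor. All estimands considered have the form
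$$
\psi=\sum_a\sum_j\lambda_j(a)E\{Y_j(a)\}.
$$
The *means at coverage $\alpha$*, namely $\mu_\alpha$, $\mu_{0\alpha}$ and $\mu_{1\alpha}$, have $N\lambda_j(a)$ equal to $\pi(a;\alpha)$, $(1-a_j)\pi(a_{-j};\alpha)$ and $a_j\pi(a_{-j};\alpha)$, respectively. The direct effect is $\mu_{1\alpha}-\mu_{0\alpha}$. For $\alpha_1\neq\alpha_0$, the indirect effect is $\mu_{0\alpha_1}-\mu_{0\alpha_0}$, the total effect is $\mu_{1\alpha_1}-\mu_{0\alpha_0}$, and the overall effect is $\mu_{\alpha_1}-\mu_{\alpha_0}$. Put $\lambda(a)=\sum_j|\lambda_j(a)|$. For a mean, $\lambda$ is a probability distribution.

Fix $\eta$, $G$, $\rho$ and the law of $X_1$. Let $W_N(\psi)$ be the supremum of $|\psi(P)-\psi(P')|$ over populations $P,P'$ that satisfy (1) and (2) and give the same law of $O$. This is the largest possible length of the identified set. However many groups are sampled, no estimator can have worst-case asymptotic error below $W_N(\psi)/2$.

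## 3 Weighted Estimators and the Identified Set

A *weight* is a bounded measurable function $w(A,B,X)$. Define its *profile* at $a$ by $v_a(X,b)=E\{w\,1(A=a)\mid X,b\}$. By (2),
$$
E\{w\,1(A=a)Y_j\}=E\{v_a(X,b)\,m_j(a,X,b)\}.\tag{4}
$$
Thus a weight with profile identically 1 would remove all confounding.

To see which profiles are possible, let $u=e^{-b}$, $q_j=e^{\eta(X_j)}$ and $D(u)=\prod_j(u+q_j)$, so that $p(X_j,b)=q_j/(q_j+u)$. If $|a|=s$, and $B^0\ge a$ is a binary vector with $|B^0|=n$, then
$$
\Pr(A=a,B=B^0\mid X,b)=\rho^s(1-\rho)^{n-s}\Big(\prod_jq_j^{B^0_j}\Big)\frac{u^{N-n}}{D(u)}.\tag{5}
$$
Write the sum of (5) over such $B^0$ as $Q_{a,n}(X)u^{N-n}/D(u)$, where $Q_{a,n}>0$ for $s\le n\le N$. For given $X$, every profile at $a$ therefore belongs to
$$
V_s=\{R(u)/D(u):R\text{ a real polynomial of degree at most }N-s\}.
$$
Conversely, $\sum_l\theta_lu^l/D(u)\in V_s$ is the profile of the weight $\theta_{N-|B|}/Q_{a,|B|}(X)$. Let
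$$
d_s(X)=\inf_{v\in V_s}\int|1-v|\,dG .
$$
A standard duality argument gives the following exact formula.

**Proposition 1.** *For every $N$ and $\psi$, $\;W_N(\psi)=\sum_a\lambda(a)E\{d_{|a|}(X)\}$.*

Let $f(a\mid X,b)=\Pr(A=a\mid X,b)$ and $f(a\mid X)=\Pr(A=a\mid X)$. The usual weight $1/f(A\mid X)$ has profile $v_a^{ipw}=f(a\mid X,b)/f(a\mid X)$. When the propensity model is correct, the IPW estimator and the bias correction DR estimator of Liu et al. (2018) both converge to $\sum_{a,j}\lambda_j(a)E(v_a^{ipw}m_j)$.

**Proposition 2.** *Let $\psi$ be a mean at coverage $\alpha$. If only $(X,A,Y)$ is observed, the largest possible length of the identified set tends to 1 as $N\to\infty$. The worst-case absolute asymptotic bias of these two estimators also tends to 1.*

A simple way to use the placebo arm is the *count weight* $1/\Pr(A=a\mid |B|,X)$, evaluated at $a=A$. Since $|B|$ is sufficient for $b$, its profile is $\Pr(|B|\ge|a|\mid X,b)$. By the law of large numbers, in large groups this weight loses exactly those values of $b$ for which $E\{p(X_1,b)\}<\alpha$. The next section shows that fewer need be lost.

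## 4 The Square-Root Law

### 4.1 Limiting length of the identified set

Without covariates, $V_s$ is spanned by $p^s,p^{s+1},\ldots,p^N$. Lorentz (1977) showed that if such polynomials are uniformly bounded on $[0,1]$ and $s\geq\alpha N$, then they tend to zero on $[0,\alpha^2)$. Saff and Varga (1978) and von Golitschek (1980) showed that they can approximate any continuous function vanishing on $[0,\alpha^2]$. With covariates, the elements of $V_s$ are rational functions with $N$ random poles, but the threshold remains explicit. Define
$$
\kappa(b)=E\left[\left\{\frac{p(X_1,b)}{p(X_1,b_1)}\right\}^{1/2}\right],
$$
where $p(x,\infty)=1$. For a normal intercept, $\kappa(b)=E\{p(X_1,b)^{1/2}\}$. The function $\kappa$ increases continuously and strictly from 0 at $-\infty$ to 1 at $b_1$. Let $b_\alpha$ solve $\kappa(b_\alpha)=\alpha$, and put
$$
\Gamma(\alpha)=G(b<b_\alpha)=\Pr\{\kappa(b)<\alpha\}.
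$$

**Proposition 3.** *(i) As $N\to\infty$, $W_N(\psi)\to\Gamma(\alpha)$ for each mean at coverage $\alpha$. The limit is $2\Gamma(\alpha)$ for the direct effect, and $\Gamma(\alpha_0)+\Gamma(\alpha_1)$ for the indirect, total and overall effects.*

*(ii) Let $\psi$ be a mean at coverage $\alpha$ and let $b'\in(b_\alpha,b_1)$. There are constants $c,C>0$ and, for each $N$, a weight $w$ such that*
$$
L=E\Big\{w\sum_j\lambda_j(A)Y_j\Big\},\qquad U=1-E\Big\{w\sum_j\lambda_j(A)(1-Y_j)\Big\}
$$
*satisfy*
$$
L-Ce^{-cN}\le\psi\le U+Ce^{-cN},\qquad U-L\le\Pr(b<b')+Ce^{-cN}.
$$
*The same weight and constants work for every conditional distribution of $b$ given $X$ with $b\le b_1$.*

In words, the data determine the contribution of groups with $\kappa(b)>\alpha$, and in the worst case say nothing about the rest. The length in (i) is unavoidable even when $G$ is known. By (ii), it can be approached without knowing the shape of $G$ and without independence of $b$ and $X$. The randomization probability $\rho$ plays no role in the limit.

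### 4.2 Rate of convergence to point identification

If $\alpha<\kappa(b_0)$, then all groups clear the threshold. Without covariates, this condition is $\alpha<(p_{\min}/p_{\max})^{1/2}$. For example, if participation ranges from 40% to 80%, it holds for $\alpha<0.707$. The same is true if participation ranges from 10% to 20%.

**Proposition 4.** *Suppose $b_0>b_\alpha$, and let*
$$
T=\frac{p(X_1,b_1)^{1/2}-p(X_1,b_0)^{1/2}}{p(X_1,b_1)^{1/2}+p(X_1,b_0)^{1/2}},\qquad 
J(t)=\Big(1-\alpha+\frac\alpha t\Big)E\Big(\frac{t+T}{1+tT}\Big).
$$
*Then, for each mean $\psi$ at coverage $\alpha$,*
$$
\lim_{N\to\infty}W_N(\psi)^{1/N}=\min_{0<t<1}J(t)<1 .
$$

## 5 A Doubly Robust Estimator

Let $v_s^*$ be the $L^2(G)$ projection of the constant 1 onto $V_s$. Its coefficients solve the linear equations
$$
\sum_{l'=0}^{N-s}\theta_{l'}\int\frac{u^{l+l'}}{D(u)^2}\,dG=\int\frac{u^l}{D(u)}\,dG,\qquad l=0,\ldots,N-s.
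$$
With $s=|A|$, define
$$
w^{DR}=\frac{\theta_{N-|B|}}{Q_{A,|B|}(X)}+\frac{1-\int v_s^*\,dG}{f(A\mid X)}.
$$
The first term spreads the weight over $b$ as evenly as the data allow. The second assigns the remaining mass by the usual inverse probability weight. The resulting profile is
$$
\tilde v_a=v^*_{|a|}+\Big(1-\int v^*_{|a|}\,dG\Big)v_a^{ipw},\qquad\text{so that}\qquad \int\tilde v_a\,dG=1 .
$$

Let $\gamma$ index a working model for $(\eta,G)$, fitted to the data $(X,B)$. Let $\tilde m_j(a,X;\beta)$ be a working model for $E\{Y_j(a)\mid X\}$. Define
$$
\hat\psi=\frac1k\sum_{i=1}^k\sum_{j=1}^N\Big[\sum_a\lambda_j(a)\tilde m_j(a,X_i;\hat\beta)+\lambda_j(A_i)\,w^{DR}_i(\hat\gamma)\{Y_{ij}-\tilde m_j(A_i,X_i;\hat\beta)\}\Big].
$$
This is the bias correction estimator of Liu et al. (2018) with a different weight. Assume $(\hat\beta,\hat\gamma)$ is asymptotically linear about a limit $(\beta^*,\gamma^*)$, each component of which is the true value when the corresponding model is correct. Assume also that, near this limit, the summand is bounded and has bounded continuous derivatives in $(\beta,\gamma)$.

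**Proposition 5.** *(i) Suppose (3) holds and at least one working model is correct. Then, for fixed $N$, $k^{1/2}(\hat\psi-\psi)$ is asymptotically normal with mean zero.*

*(ii) Suppose (2) holds and the participation model is correct. Then, for fixed $N$, $k^{1/2}(\hat\psi-\psi-\Delta)$ is asymptotically normal with mean zero, where*
$$
\Delta=\sum_{a,j}\lambda_j(a)E\{(\tilde v_a-1)m_j(a,X,b)\}.
$$
*For a mean at coverage $\alpha$, let $\Delta_N$ be the supremum of $|\Delta|$ over outcome distributions. Then $\Delta_N\to\Gamma(\alpha)$ as $N\to\infty$. If $b_0>b_\alpha$, then $\Delta_N^{1/N}\to\min_tJ(t)$.*

*(iii) Any estimator of a mean at coverage $\alpha$ that is consistent under (1) and (3) has worst-case absolute asymptotic bias at least $\Gamma(\alpha)-o(1)$ under (1) and (2), as $N\to\infty$.*

Thus double robustness is retained, while the limiting worst-case bias falls from 1 to $\Gamma(\alpha)$. By (iii), no estimator with the same consistency property has a smaller limit.

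## 6 Illustration

In the cholera trial, 49,300 of 121,982 eligible individuals were vaccinated (Liu et al. 2018). With $\rho=2/3$, this corresponds to participation of about 60%. Consider a hypothetical population with no covariates, median participation 0.6 and $b\sim N(0,\sigma^2)$. Let $\Phi$ be the standard normal distribution function. Then
$$
\Gamma(\alpha)=\Phi[\{\operatorname{logit}(\alpha^2)-\operatorname{logit}(0.6)\}/\sigma].
$$
The limiting length for count weights has the same form with $\alpha$ in place of $\alpha^2$. Table 1 evaluates these formulas; it is not a reanalysis of the trial.

**Table 1.** Limiting worst-case length of the bounds for a mean at coverage $\alpha$.

| $\alpha$ | Placebo arm pooled | Count weights, $\sigma=0.5$ | $\Gamma(\alpha)$, $\sigma=0.5$ | Count weights, $\sigma=1$ | $\Gamma(\alpha)$, $\sigma=1$ |
|---|---|---|---|---|---|
| 0.30 | 1 | 0.006 | <0.001 | 0.105 | 0.003 |
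| 0.44 | 1 | 0.098 | <0.001 | 0.259 | 0.033 |
| 0.60 | 1 | 0.500 | 0.025 | 0.500 | 0.163 |
| 0.70 | 1 | 0.812 | 0.186 | 0.671 | 0.328 |

## 7 Discussion

A placebo arm carries information about group-level confounding that is discarded when treatment is coded as binary. The results above measure that information exactly, with no restriction on interference within groups or on how outcomes depend on the intercept.

There are several limitations. The results concern identification and asymptotic bias, with $k\to\infty$ before $N\to\infty$. The proposed weights can be negative and, like inverse probability weights, exponentially large in $N$. The number of groups needed to approach the limits has not been determined and may be very large. The gain from $p$ to $p^{1/2}$ is an extrapolation that relies on (1), and unmeasured confounding at the individual level is not allowed. Finally, $W_N$ is a worst case, so the identified set for a particular outcome distribution may be shorter. Future research could study the trade-off between the bias and variance of these weights, and extensions to other link functions or random slopes.

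## Appendix

Constants $c,C>0$ may change from line to line but do not depend on $N$, $a$, $X$ or $v$. In asymptotic statements $N$ is taken sufficiently large. When $\psi$ is a mean, $a$ is regarded as drawn from $\lambda$ independently of $X$, so that Proposition 1 reads $W_N=E\,d_{|a|}(X)$. Such an $a$ is an iid Bernoulli$(\alpha)$ vector with at most one coordinate overwritten.

### Proof of Proposition 1

Fix $a$ with $|a|=s$. The profiles at $a$ form a linear subspace $\mathcal V_a$ of $L^1$ of the law of $(X,b)$. Its distance from the constant 1 is at least $E\,d_s(X)$. To see that equality holds, enumerate the polynomials $R$ of degree at most $N-s$ with rational coefficients. For each $X$ choose the best of the first $n$, which defines a bounded measurable weight, and let $n\to\infty$.

Suppose two populations give the same law of $O$, and let $h$ be the difference of their functions $m_j(a,\cdot,\cdot)$. Then $|h|\le1$, and $E(hv)=0$ for all $v\in\mathcal V_a$ by (4). Hence $|Eh|=|E\{h(1-v)\}|\le E|1-v|$. Minimizing over $v$ and summing over $a,j$ gives the upper bound.

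Conversely, the Hahn–Banach theorem gives $h_a(X,b)$ orthogonal to $\mathcal V_a$, with $|h_a|\le1$ and $Eh_a=E\,d_s(X)$. Define two populations as follows. Given $(X,b)$, let $S_a$ be Bernoulli with mean $(1\pm h_a)/2$, independent of $(B,Z)$. Set $Y_j(a)=S_a$ if $\lambda_j(a)\ge0$, and $Y_j(a)=1-S_a$ otherwise. Any bounded function of $X$ times (5) belongs to $\mathcal V_a$, so the two populations give the same law of $O$. Their values of $\psi$ differ by $\sum_a\lambda(a)Eh_a$. ∎

### Proof of Proposition 2

Without $B$, the profiles at $a$ are the multiples of $f(a\mid X,b)$ by bounded functions of $X$. The preceding proof shows that the length is $E\inf_\theta\int|1-\theta f(a\mid X,b)|\,dG$.

For each $b$, $N^{-1}\log f(a\mid X,b)$ converges in probability to
$$
H(b)=E[\alpha\log\{\rho p(X_1,b)\}+(1-\alpha)\log\{1-\rho p(X_1,b)\}].
$$
This function is real analytic and nonconstant. Hence $H(b)\ne H(\tilde b)$ almost surely for independent draws $b,\tilde b$ from $G$. For fixed $y>0$, it follows that
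$$
E\sup_{\theta>0}G\{|\log(\theta f)|\le y\}^2\le\Pr\{|\log f(a\mid X,b)-\log f(a\mid X,\tilde b)|\le2y\}\to0 .
$$
If $|\log(\theta f)|>y$ or $\theta\le0$, then $|1-\theta f|\ge1-e^{-y}$. Letting $N\to\infty$ and then $y\to\infty$ proves the first claim.

By Markov's inequality, $G(v_a^{ipw}>e^y)\le e^{-y}$. Together with the last display, this shows that $v_a^{ipw}\to0$ in probability. For $Y_j(a)=1(v_a^{ipw}<1)$, the absolute bias is $E(1-v_a^{ipw})_+$, which tends to 1. No larger bias is possible, since $v_a^{ipw}$ has mean 1. ∎

### Three lemmas

The lemmas adapt standard techniques of weighted polynomial approximation, namely restricted range inequalities and discretization of an equilibrium measure (Mhaskar and Saff 1985; Totik 1994). Direct proofs are given because the bounds must be uniform in the poles.

Regard elements of $V_s$ as functions of $u$. Fix $I=[\ell,r]$ with $0\le\ell<r<\infty$, and put
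$$
\kappa_j=\Big(\frac{q_j+\ell}{q_j+r}\Big)^{1/2},\qquad K=\sum_j\kappa_j,\qquad \tau_j=\frac{1-\kappa_j}{1+\kappa_j}.
$$
Since $\eta$ is bounded, the $\kappa_j$ and $\tau_j$ lie in a fixed compact subset of $(0,1)$. Define
$$
z(\zeta)=\frac{r+\ell}2+\frac{r-\ell}4(\zeta+\zeta^{-1}),\qquad \phi_j(\zeta)=\frac{\zeta+\tau_j}{1+\tau_j\zeta},\qquad\phi=\prod_j\phi_j .
$$
The map $z$ sends the unit circle onto $I$, the segment $(0,1]$ onto $[r,\infty)$, and each circle $|\zeta|=t<1$ onto an ellipse around $I$. Direct calculation gives
$$
z(\zeta)+q_j=\frac{r-\ell}{4\tau_j}(1+\tau_j\zeta)(1+\tau_j/\zeta),\tag{6}
$$
$$
|\phi_j(\zeta)|^2=1-\frac{(1-|\zeta|^2)(1-\tau_j^2)}{|1+\tau_j\zeta|^2},\tag{7}
$$
$$
\xi_j(t):=\frac{t\phi_j'(t)}{\phi_j(t)}=\frac{1-\tau_j^2}{1+\tau_j^2+\tau_j(t+1/t)}\le\kappa_j,\qquad 0<t\le1.\tag{8}
$$
Integrating (8) yields $\phi(t)\ge t^K$. Also let
$$
P_j(\vartheta)=\frac{1-\tau_j^2}{|1+\tau_je^{i\vartheta}|^2},\qquad -\pi\le\vartheta\le\pi,
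$$
be the Poisson kernel at $-\tau_j$. Its minimum is $\kappa_j$, attained only at $\vartheta=0$.

If $v\in V_s$, then $v\{z(\zeta)\}=O(\zeta^s)$ at zero, and by (6) its poles in the unit disc are cancelled by $\phi$. Therefore
$$
F(\zeta)=\zeta^{-s}\phi(\zeta)\,v\{z(\zeta)\}
$$
is analytic on the closed disc. It satisfies $|F|=|v\circ z|$ on the unit circle, and
$$
|v\{z(t)\}|\le t^{s-K}|F(t)|,\qquad0<t\le1.\tag{9}
$$

**Lemma 1.** *Fix $r''>r$ and $\delta>0$. If $s\ge K+\delta N$ and $v\in V_s$, then*
$$
\sup_{u\ge r''}|v(u)|\le Ce^{-cN}\int_I|v|\,du .
$$

*Proof.* Here $u=z(t)$ with $t$ bounded away from 1. On the unit circle, $|1-\zeta^2|=2|\sin\vartheta|$ is proportional to $|dz/d\vartheta|$. Cauchy's formula for $(1-\zeta^2)F(\zeta)$ thus gives $|F(t)|\le C\int_I|v|\,du$. Now apply (9). ∎

**Lemma 2.** *Let $0\le K'\le K$, and let $\chi$ be entire and real on the real line. There is $v\in V_{\lceil K'\rceil}$ such that, for all $t\in(0,1)$ and $\epsilon>0$,*
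$$
\sup_I|\chi-v|\le C_{t,\epsilon}\,e^{\epsilon N}\,t^{-K'}\max_{|\zeta|=t}|\chi\{z(\zeta)\}\phi(\zeta)|,
$$
*where $C_{t,\epsilon}$ does not depend on $N$, $X$, $K'$ or $\chi$.*

*Proof.* Let $\nu$ be the image of $\{\sum_jP_j(\vartheta)-K'\}\,d\vartheta/(2\pi)$ under $\vartheta\mapsto z(e^{i\vartheta})$. Because $K'\le K$, this is a positive measure on $I$. It has mass $N-K'$ and no atoms. The identity
$$
z(\zeta)-z(e^{i\vartheta})=\frac{r-\ell}{4\zeta}(1-\zeta e^{i\vartheta})(1-\zeta e^{-i\vartheta})
$$
and Poisson's formula give, for $0<|\zeta|<1$,
$$
\int\log|z(\zeta)-u|\,d\nu(u)=(N-K')\log\frac{r-\ell}{4|\zeta|}+2\sum_j\log|1+\tau_j\zeta| .
$$
By (6), there is then a number $\Lambda>0$, not depending on $\zeta$, such that
$$
|D(z)|\exp\Big\{-\int\log|z-u|\,d\nu(u)\Big\}=\Lambda|\phi(\zeta)|\,|\zeta|^{-K'},\qquad z=z(\zeta).
$$

Let $n=\lfloor N-K'\rfloor$, and choose nodes $u_l$ with $\nu[\ell,u_l]=l$ for $l=1,\ldots,n$. Put $\Omega(z)=\Lambda\prod_l(z-u_l)/D(z)$. The distribution function of $\nu$ differs from the counting function of the nodes by at most 1. For $z$ on the ellipse $|\zeta|=t$, the function $u\mapsto\log|z-u|$ and its derivative are bounded on $I$. Integration by parts therefore gives
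$$
C_t^{-1}|\phi(\zeta)|t^{-K'}\le|\Omega(z)|^{-1}\le C_t|\phi(\zeta)|t^{-K'},\qquad|\zeta|=t.\tag{10}
$$
For $t'$ close to 1, $\Omega$ is analytic inside the ellipse $|\zeta|=t'$. On that ellipse, (7) and (10) give $|\Omega|\le C_{t'}e^{CN(1-t')}$. By the maximum principle, $\sup_I|\Omega|\le C_\epsilon e^{\epsilon N}$.

Let $R$ be the polynomial of degree less than $n$ interpolating $\chi D$ at the nodes. Then $v=R/D\in V_{\lceil K'\rceil}$. For $u\in I$, Hermite's remainder formula on the ellipse $|\zeta|=t$ reads
$$
\chi(u)-v(u)=\frac1{2\pi i}\oint\frac{\Omega(u)}{\Omega(z)}\,\frac{\chi(z)}{z-u}\,dz .
$$
The result follows from (10). ∎

**Lemma 3.** *Fix $r'\in(\ell,r)$. There is $v\in V_{\lceil K\rceil}$ with $-Ce^{-cN}\le v\le1+Ce^{-cN}$ on $[\ell,\infty)$ and $v\ge1-Ce^{-cN}$ on $[\ell,r']$.*

*Proof.* Fix $r'<x_0<x_1<r$. Apply Lemma 2 with $K'=K$ and
$$
\chi(z)=(N/\pi)^{1/2}\int_{-\infty}^{x_0}e^{-N(z-x)^2}dx .
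$$
On the real line, $0\le\chi\le1$ and $|\chi(x)-1(x<x_0)|\le e^{-N(x-x_0)^2}$. Also $|\chi(x+iy)|\le e^{Ny^2}\chi(x)$.

Take $t=e^{-y}$ with $y>0$ small, and $\zeta=te^{i\vartheta}$. Then $|z(\zeta)-z(e^{i\vartheta})|\le Cy$, and by (7),
$$
\log\{|\phi(\zeta)|t^{-K}\}\le-y\sum_j\{P_j(\vartheta)-\kappa_j\}+CNy^2 .
$$
If $z(e^{i\vartheta})\le x_1$, then $\vartheta$ is bounded away from zero and the sum is at least $cN$. Hence $|\chi\phi|t^{-K}\le e^{-cNy+CNy^2}$. Otherwise $\operatorname{Re}z(\zeta)\ge(x_0+x_1)/2$, and since the sum is nonnegative, $|\chi\phi|t^{-K}\le e^{-cN+CNy^2}$. Fixing first $y$ and then $\epsilon$ small enough gives $\sup_I|\chi-v|\le Ce^{-cN}$. This proves the claims on $I$.

For $u\ge r$, form $F$ with $s=\lceil K\rceil$. Then $|F|\le2$ on the unit circle, and $|F|\le Ce^{-cN}$ on the fixed arc around 1 where $z\ge x_1$. The harmonic measure of this arc, seen from any $t\in[0,1)$, is at least its normalized length. Since $\log|F|$ is subharmonic, $|F(t)|\le Ce^{-cN}$. By (9), $|v|\le Ce^{-cN}$ on $[r,\infty)$. ∎

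The function in Lemma 3 depends measurably on $X$. For fixed $N$, the coefficients of $vD$ are bounded uniformly in $X$, because $vD$ is bounded on $I$. It therefore defines a weight.

### Proof of Proposition 3

*Part (ii).* Take $\ell=e^{-b_1}$, $r'=e^{-b'}$ and $r\in(r',e^{-b_\alpha})$. Then $E\kappa_j=\kappa(-\log r)>\alpha$. By Hoeffding's inequality, $|a|\le K$ except with probability $Ce^{-cN}$. When $|a|\le K$, let $v_a$ be the function in Lemma 3, which lies in $V_{\lceil K\rceil}\subset V_{|a|}$. Otherwise let $v_a=0$. Let $w$ be the corresponding weight. By (4),
$$
\psi-L=\sum_{a,j}\lambda_j(a)E\{(1-v_a)m_j\},\qquad U-\psi=\sum_{a,j}\lambda_j(a)E\{(1-v_a)(1-m_j)\}.
$$
Both are at least $-Ce^{-cN}$, and their sum is at most
$$
E|1-v_a|\le\Pr(b<b')+Ce^{-cN}.\tag{11}
$$
The only property of the law of $b$ used here is $b\le b_1$.

*Part (i).* For a mean, Proposition 1 and (11), with $b'\downarrow b_\alpha$, give $\limsup W_N\le\Gamma(\alpha)$.

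For the reverse inequality, suppose $\Gamma(\alpha)>0$ and fix $b''\in(b_0,b_\alpha)$. Take $r\in(e^{-b_\alpha},e^{-b''})$, and take $\ell>e^{-b_1}$ so close to $e^{-b_1}$ that $E\kappa_j<\alpha$. For some $\delta>0$, the event $\mathcal E=\{|a|\ge K+\delta N\}$ has probability tending to 1. The density of $u=e^{-b}$ is bounded below on $I$. By Lemma 1, on $\mathcal E$,
$$
\sup_{b\le b''}|v|\le\epsilon_N\int_{b>b''}|v|\,dG\quad\text{for all }v\in V_{|a|},\qquad\epsilon_N=Ce^{-cN}.\tag{12}
$$
Since $d_s\le1$, only functions with $\int|v|\,dG\le2$ matter in its definition. Hence $d_{|a|}\ge G(b\le b'')-2\epsilon_N$ on $\mathcal E$. Letting $b''\uparrow b_\alpha$ gives $\liminf W_N\ge\Gamma(\alpha)$.

For a contrast of two means with coefficients $\lambda_j^1$ and $\lambda_j^0$, write
$$
|\lambda_j^1-\lambda_j^0|=\lambda_j^1+\lambda_j^0-2\min(\lambda_j^1,\lambda_j^0).
$$
The minimum is zero for the direct and total effects. For the indirect and overall effects its sum over $a,j$ tends to zero, because $|a|/N$ concentrates at different points. Since $0\le d_s\le1$, Proposition 1 completes the proof. ∎

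### Proof of Proposition 4

Note that $J(0+)=\infty$, $J(1)=1$ and $J'(1)=\kappa(b_0)-\alpha>0$. So the minimum is attained in $(0,1)$ and is less than 1.

*Upper bound.* Take $I=[e^{-b_1},e^{-b_0}]$, so that the $\tau_j$ are iid copies of $T$. By (7), $\max_{|\zeta|=t}|\phi|=\phi(t)$. For $s\le K$, Lemma 2 with $\chi=1$ and $K'=s$ gives
$$
\inf_{v\in V_s}\sup_I|1-v|\le C_{t,\epsilon}e^{\epsilon N}\phi(t)t^{-s}.\tag{13}
$$
For $s>K$, (13) holds with $v=0$, because $\phi(t)\ge t^K$. Moreover, $E\{\phi(t)t^{-|a|}\}$ is a fixed positive multiple of $J(t)^N$. Hence $\limsup W_N^{1/N}\le J(t)$ for every $t$.

*Lower bound.* Now take $I$ to be a compact subinterval of $(e^{-b_1},e^{-b_0})$, and let $J_I(t)=(1-\alpha+\alpha/t)E\phi_1(t)$. Shrinking $I$ increases $\kappa_j$, so $J_I$ also has a minimizer $t\in(0,1)$. Fix this $t$.

For $s\geq1$, let $e_s$ be the coefficient of $\zeta^{s-1}$ in $(1-\zeta^2)\phi(\zeta)$. For any $v\in V_s$, it is also the coefficient of $\zeta^{s-1}$ in
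$$
(1-\zeta^2)\phi(\zeta)[1-v\{z(\zeta)\}],
$$
since $\phi\cdot(v\circ z)=\zeta^sF$. Cauchy's formula on the unit circle gives $|e_s|\le C\int_I|1-v|\,du$. Thus $d_s\ge c|e_s|$.

Cauchy's formula on $|\zeta|=t$ gives
$$
\frac{e_st^{s-1}}{\phi(t)}=\frac1{2\pi}\int_{-\pi}^\pi(1-t^2e^{2i\vartheta})e^{-i(s-1)\vartheta}\prod_j\frac{\phi_j(te^{i\vartheta})}{\phi_j(t)}\,d\vartheta .
$$
By (7), each ratio has modulus at most $e^{-c\vartheta^2}$. Near zero its logarithm is
$$
i\xi_j(t)\vartheta-t\xi_j'(t)\vartheta^2/2+O(|\vartheta|^3),
$$
and $c\le t\xi_j'(t)\le C$ by (8). Put $\Sigma=\sum_jt\xi_j'(t)$. Substituting $\vartheta=xN^{-1/2}$ and using dominated convergence shows that, uniformly in $s$ and $X$,
$$
\frac{e_st^{s-1}}{\phi(t)}=\frac{1-t^2}{(2\pi\Sigma)^{1/2}}\exp\Big[-\frac{\{s-1-\sum_j\xi_j(t)\}^2}{2\Sigma}\Big]+o(N^{-1/2}).\tag{14}
$$

Tilt the law of $(a,X)$ by the factor $\phi(t)t^{-|a|}$. The normalizing constant is at least $cJ_I(t)^N$. Under the tilted law the $X_j$ are iid, and $|a|$ is within 1 of a binomial variable with $N$ trials and success probability
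$$
\tilde\alpha=\frac{\alpha/t}{1-\alpha+\alpha/t}.
$$
The equation $J_I'(t)=0$ says that $\xi_1(t)$ has tilted mean $\tilde\alpha$. By Chebyshev's inequality, with tilted probability at least $1/2$,
$$
|a|\ge1\qquad\text{and}\qquad\Big||a|-1-\sum_j\xi_j(t)\Big|\le CN^{1/2}.
$$
On this event, (14) with $s=|a|$ is at least $cN^{-1/2}$. Therefore $W_N\ge cN^{-1/2}(\min J_I)^N$. As $I$ increases to the full interval, $J_I/J\to1$ uniformly on $(0,1]$, which completes the proof. ∎

### Proof of Proposition 5

By Taylor expansion and the central limit theorem, $\hat\psi$ is asymptotically normal about the expectation of its summand at $(\beta^*,\gamma^*)$.

*Part (i).* If (3) holds and the outcome model is correct, the residuals have mean zero given $(X,B,A)$, so this expectation is $\psi$. If the participation model is correct, then $E\{w^{DR}1(A=a)\mid X\}=\int\tilde v_a\,dG=1$. The terms involving $\tilde m_j$ then cancel, and under (3) the remainder is $\psi$.

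*Part (iii).* Suppose $\Gamma(\alpha)>0$, and take $b''$, $\mathcal E$ and $\epsilon_N$ as in (12). Fix $a$ and consider the profiles $v\in\mathcal V_a$ that vanish off $\mathcal E$. By (12), the map
$$
v\,1(b>b'')\mapsto E\{v\,1(b\le b'')\}
$$
is a well-defined linear functional of norm at most $\epsilon_N$ on a subspace of $L^1$. By the Hahn–Banach theorem, it is represented by a function $g_a(X,b)$ with $|g_a|\le\epsilon_N$. Then
$$
h_a=1(\mathcal E)\{1(b\le b'')-g_a1(b>b'')\}
$$
is orthogonal to $\mathcal V_a$.

Let all $Y_j(a)$ equal one Bernoulli variable. Its conditional mean given $(X,b)$ is $\epsilon_N$ in population $P$, and $\epsilon_N+(1-\epsilon_N)h_a\in[0,1]$ in population $P'$. As in Proposition 1, these give the same law of $O$. Since $P$ satisfies (3), the estimator converges to $\psi(P)$ under both. But $\psi(P')-\psi(P)\to G(b\le b'')$. Now let $b''\uparrow b_\alpha$.

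*Part (ii).* The terms involving $\tilde m_j$ cancel as in part (i), and (4) gives the formula for $\Delta$. Write $v^*=v^*_{|a|}$, and take norms with respect to $G$. The properties of projections give $\|v^*\|_2\le1$ and $1-\int v^*dG=\|1-v^*\|_2^2\le1$. Since $\int\tilde v_a\,dG=1$ and $0\le m_j\le1$,
$$
\Delta_N=\tfrac12E\|1-\tilde v_a\|_1\le\tfrac12E\big(\|1-v^*\|_1+\|1-v^*\|_2^2\big).\tag{15}
$$

Comparison with the function in Lemma 3 shows that, with probability tending to 1,
$$
\|1-v^*\|_2^2\le G(b<b')+o(1).
$$
If $\Gamma(\alpha)=0$, this implies $\Delta_N\to0$. Otherwise, (12) gives $|v^*|\le\epsilon_N$ for $b\le b''$ on $\mathcal E$. Hence, with probability tending to 1,
$$
\int_{b>b''}(1-v^*)^2dG\le G(b''<b<b')+o(1),
$$
and by the Cauchy–Schwarz inequality,
$$
\|1-v^*\|_1\le G(b\le b'')+G(b''<b<b')^{1/2}+o(1).
$$
Letting $b',b''\to b_\alpha$ in (15) yields $\limsup\Delta_N\le\Gamma(\alpha)$. Parts (i) and (iii) give the reverse inequality.

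Finally, suppose $b_0>b_\alpha$. By (15), $\Delta_N\le E\|1-v^*\|_2$, which is at most the expectation of (13) with $s=|a|$. Also $\Delta_N\ge W_N/2$. The exponential rate now follows from Proposition 4 and its proof. ∎
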